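# On the cost of exact posterior probabilities in multiple changepoint problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The known exact recursions for Bayesian multiple changepoint models, including the on-line filter of Fearnhead and Liu, need order $n^2$ operations for $n$ observations. We prove that this cannot be improved for their piecewise regression and autoregressive models. Suppose that all segment lengths have positive prior probability, and that an algorithm works in exact real arithmetic with logarithms and meromorphic functions. For almost every data set it must then take order $n^2$ logarithms to calculate the marginal likelihood, or even one non-trivial posterior probability for the changepoint positions. For fixed designs the bound is attained to first order. It does not apply to approximation or to simulation. Models for discrete data behave differently. For Bernoulli data with geometric or other phase-type segment lengths we construct an exact on-line algorithm that uses $O(n\log^2 n)$ arithmetic operations. For conjugate multinomial, Markov chain and Poisson models, with a fixed alphabet or counts of size $O(\log n)$, we construct an exact batch algorithm that uses $O(n^{2-\eta})$ operations, $\eta>0$, for any distribution of segment lengths.

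*Keywords*: Algebraic complexity; Exact filtering; Fast matrix multiplication; Lower bounds; Monodromy; Product partition models

## 1. Introduction

In many changepoint models the segments are independent given their end points, and their parameters can be integrated out. Posterior probabilities are then ratios of sums over $2^{n-1}$ segmentations, and these sums can be calculated recursively (Yao, 1984; Barry and Hartigan, 1992; Fearnhead, 2006). On-line forms of the recursions were given by Fearnhead and Liu (2007) and Adams and MacKay (2007), and for binary data by Willems (1996). They visit every possible segment, so their cost is at least quadratic in $n$. The same is true of recent exact methods (e.g. Shams Solari (2026)).

The usual response is to approximate, by resampling candidate changepoints (Fearnhead and Liu, 2007) or by merging them (see Yang *et al.* (2026) for models with one change). It has not been clear whether exactness must be given up. For penalized likelihood, pruning often removes most of the cost without altering the answer (Killick *et al.*, 2012; Maidstone *et al.*, 2017). Listing every entry of every filtering distribution obviously takes quadratic time, but usually only a few numbers are wanted, and they are functions of just $O(n)$ cumulative sums. We know of no earlier superlinear lower bound for calculating such numbers in a standard conjugate model, nor of a subquadratic exact algorithm when segment lengths are unbounded.

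We show that the answer depends on the likelihood.

(a) For the Gaussian models of Fearnhead and Liu (2007), with all segment lengths allowed, a single non-trivial posterior probability for the changepoint positions needs order $n^2$ logarithms, for almost every data set. This holds even if arithmetic, branching and all meromorphic functions are free, and it rests on no complexity conjecture.

(b) For Bernoulli data with phase-type segment lengths, the normalizing constants of the filter can be calculated exactly and on line at an amortized cost of $O(\log^2 n)$ arithmetic operations per observation.

(c) For conjugate multinomial, Markov chain and Poisson models, with a fixed alphabet or counts of size $O(\log n)$, they can be calculated in batch with $O(n^{2-\eta})$ arithmetic operations, whatever the distribution of segment lengths.

The closest precedent for result (a) is Shamos and Yuval (1976), who used analytic continuation to show that the mean distance between $n$ points in the plane needs a quadratic number of square roots; see also Grigoriev *et al.* (1995). We combine their idea with the functions with countably many singularities of Khovanskii (2014). The additional work is to handle a ratio of two exponentially long sums of products. The algorithm in (b) has the doubling structure of superfast Toeplitz solvers (Ammar and Gragg, 1988) and of on-line power series arithmetic (van der Hoeven, 2002). The algorithm in (c) combines polynomial expansions with rectangular matrix multiplication, as in Williams (2014) and Alman *et al.* (2020).

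Section 2 sets out the models. Section 3 contains the lower bounds and Section 4 the algorithms. In Section 5 we compare the two on binary sequences, as arise in DNA segmentation, and Section 6 discusses what remains open. Proofs are in the appendices.

## 2. Models and notation

We follow Fearnhead and Liu (2007). The data are $\mathbf y_{1:n}$. Segment lengths are independent with mass function $g$, and $S(l)=\sum_{i\ge l}g(i)$. Each segment independently follows one of $\bar p$ models, model $q$ having prior probability $p(q)>0$. Let $P(s,t,q)$ be the marginal likelihood of the segment $\mathbf y_{s+1:t}$ under model $q$, and let $P(s,t)=\sum_q p(q)P(s,t,q)$. We write $l=t-s$ for its length.

Let $Q_t$ be the joint density of $\mathbf y_{1:t}$ and a changepoint at $t$, and let $Z_t$ be the marginal likelihood of $\mathbf y_{1:t}$. Then $Q_0=1$ and

$$
Q_t=\sum_{s<t}Q_s\,g(t-s)P(s,t),\qquad Z_t=\sum_{s<t}Q_s\,S(t-s)P(s,t). \tag{1}
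$$

The most recent changepoint $C_t$ has filtering distribution

$$
\Pr(C_t=s\mid \mathbf y_{1:t})=Q_s\,S(t-s)P(s,t)/Z_t. \tag{2}
$$

This is the exact filter in unnormalized form. Once the $Q_t$ and $Z_t$ are known, any entry of (2) needs one evaluation of $P$. A whole segmentation can be drawn from the posterior with at most $n$ evaluations. To do so, draw $C_n$, and then each earlier changepoint, by inversion, scanning the terms of the relevant sum in (1) backwards from $s=t-1$.

The main example of Fearnhead and Liu (2007) is a Gaussian regression with an $l\times q$ design matrix $\mathbf H$. The variance $\sigma^2$ has an inverse gamma prior with parameters $\nu/2$ and $\gamma/2$. The coefficients have an $N(\mathbf 0,\sigma^2\mathbf D)$ prior, where $\mathbf D=\operatorname{diag}(\delta_1^2,\dots,\delta_q^2)$. Their equation (4) can be written as

$$
P(s,t,q)=\frac{\gamma^{\nu/2}\,\Gamma\{(l+\nu)/2\}}{\pi^{l/2}\,\Gamma(\nu/2)\,|\mathbf I+\mathbf{HDH}^{\mathrm T}|^{1/2}}\left\{\gamma+\mathbf y_{s+1:t}^{\mathrm T}(\mathbf I+\mathbf{HDH}^{\mathrm T})^{-1}\mathbf y_{s+1:t}\right\}^{-(l+\nu)/2}. \tag{3}
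$$

We consider both of their choices of $\mathbf H$. In the *fixed design model* its columns are the first $q$ of a list of basis functions that do not vanish at the design points, such as $1,x,x^2$ with $x=i/n$. In the *autoregressive model* its rows are $(y_{i-1},\dots,y_{i-q})$ for $s<i\le t$. Here we condition on $y_{1-\bar p},\dots,y_0$ and count these values as part of the data.

We also consider the *waiting time model*, a Poisson process observed through its interevent times, with changes at events. With a gamma$(a,b)$ prior on the intensity,

$$
P(s,t)=\frac{b^a\,\Gamma(a+l)}{\Gamma(a)}\,(b+y_{s+1}+\dots+y_t)^{-(a+l)}. \tag{4}
$$

## 3. Lower bounds

### 3.1. Exact algorithms

An algorithm receives the data as real numbers. At each step it may

(a) load any real constant, or add, subtract, multiply or divide,

(b) compare two numbers, or take an integer part,

(c) evaluate, away from its poles, any function that is meromorphic on $\mathbb C$ and real on the real line, such as $\exp$, $\sin$, $\Gamma$ or the Gaussian distribution function, or

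(d) take the logarithm of a positive number.

The next step, and its operands, may depend in any way on $n$, on the model and on the outcomes of earlier steps of type (b). Sorting, table look-up and data-dependent pruning are therefore allowed.

We count only the steps of type (d). A root or fractional power $x^c=\exp(c\log x)$ counts once. We say that a function $f$ of the data *needs $L$ logarithms* if, for every algorithm, the data sets on which it stops with the exact value of $f$ after fewer than $L$ logarithms have Lebesgue measure zero.

### 3.2. Unknown variance or intensity

Let $N(k)$ be the number of pairs $0\le s<t\le n$ such that $t-s\ge k$ and $t-s+\nu$ is not an even integer. For fixed $k$, this is $n^2/2+O(n)$ if $\nu$ is not an integer, and $n^2/4+O(n)$ if it is. Call a set of changepoint configurations *non-trivial* if neither it nor its complement is empty.

**Theorem 1.** Assume that $g(l)>0$ for all $l$ and that $n\ge 2\bar p+5$. Let $f$ be either $Z_n$ or the posterior probability of a non-trivial set of changepoint configurations. Then $f$ needs

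(a) $\bar p\,N(2)-1$ logarithms in the fixed design model,

(b) $N(2\bar p+4)-1$ logarithms in the autoregressive model, and

(c) $n(n-1)/2-1$ logarithms in the waiting time model, if $a$ is not an integer.

The proof is in Appendix A.

The theorem applies to each entry of the filtering distribution at time $n$, to the probability of a change at a given position, and to the probability of a given number of changes. Since it holds for almost every data set, it holds with probability 1 for data from the model, however clear the changes are.

Part (a) is sharp to first order. With a fixed design, the first factor in (3) is a constant. The second needs one logarithm, or none if $l+\nu$ is an even integer. So the exact filter can be run with $\bar p\,N(1)$ logarithms, which exceeds the lower bound by at most $\bar pn+1$. By this measure, one posterior probability costs essentially as much as all the filtering distributions.

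### 3.3. Known variance

The quadratic cost is not caused only by the fractional power in (3). Take Gaussian data with variance 1 and a piecewise constant mean with an $N(0,\delta^2)$ prior, so that

$$
P(s,t)=(2\pi)^{-l/2}(1+l\delta^2)^{-1/2}\exp\left\{\frac{(\sum y_i)^2}{2(l+\delta^{-2})}-\frac12\sum y_i^2\right\}, \tag{5}
$$

with sums over $s<i\le t$. Exponentials must now be counted too.

**Theorem 2.** Consider model (5) with $g(l)>0$ for all $l$, and an algorithm whose only steps of type (c) are exponentials. For almost every data set on which it returns $Z_n$ exactly, it evaluates at least $n(n-1)/2$ exponentials and logarithms in total.

The proof is in Appendix B. Recursion (1) uses $n(n+1)/2$ exponentials, so this bound is also sharp to first order. By (2), one further exponential converts $\Pr(C_n=0\mid\mathbf y_{1:n})$ into $Z_n$. Hence the bound, less 1, applies to exact filtering.

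## 4. Faster exact inference for discrete data

These results might suggest that every segment likelihood must always be evaluated. We now show that this is false.

### 4.1. On-line inference

Suppose that the observations in a segment are independent given a scalar $\theta$, and that the likelihood $\ell_t(\theta)$ of $y_t$ is a polynomial of degree at most $d$. Examples are Bernoulli data ($d=1$), binomial data, and mixtures of two known densities with a changing weight. Write $\langle\cdot\rangle$ for integration against the prior of $\theta$, and let $m_k=\langle\theta^k\rangle$. The prior need not be conjugate.

Suppose also that segment lengths have a phase-type distribution,

$$
g(l)=\mathbf b^{\mathrm T}\mathbf T^{l-1}\mathbf a,\qquad S(l)=\mathbf 1^{\mathrm T}\mathbf T^{l-1}\mathbf a,
$$

where $\mathbf T$ is $r\times r$. This includes the geometric distribution ($r=1$) and negative binomial distributions with integer shape.

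We replace the set of particles by one vector of polynomials,

$$
\mathbf F_t(\theta)=\sum_{s=0}^{t}Q_s\,\mathbf T^{t-s}\mathbf a\prod_{i=s+1}^{t}\ell_i(\theta).
$$

Then $\mathbf F_0=\mathbf a$, and (1) becomes

$$
Q_t=\mathbf b^{\mathrm T}\langle\ell_t\mathbf F_{t-1}\rangle,\qquad Z_t=\mathbf 1^{\mathrm T}\langle\ell_t\mathbf F_{t-1}\rangle,\qquad \mathbf F_t=\ell_t\mathbf T\mathbf F_{t-1}+Q_t\mathbf a. \tag{6}
$$

Updating $\mathbf F_t$ at every time would again have quadratic cost. However, the next $k$ outputs depend on $\mathbf F_s$ only through its first $dk+1$ moments, so most of the updating can be postponed.

The following procedure, Block$(s,t)$, does this when $t-s$ is a power of 2. It receives $\boldsymbol\mu_k=\langle\theta^k\mathbf F_s\rangle$ for $0\le k\le d(t-s)$. It returns a matrix $\mathbf U$ and a vector $\mathbf V$ of polynomials such that $\mathbf F_t=\mathbf U\mathbf F_s+\mathbf V$. The notation $[j]$ picks out the coefficient of $\theta^j$.

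*Step 1*: if $t=s+1$, read $y_t$ and set $\mathbf v=\sum_j\ell_t[j]\boldsymbol\mu_j$. Output $Q_t=\mathbf b^{\mathrm T}\mathbf v$ and $Z_t=\mathbf 1^{\mathrm T}\mathbf v$, and return $(\ell_t\mathbf T,\,Q_t\mathbf a)$.

*Step 2*: otherwise let $u=(s+t)/2$. Call Block$(s,u)$ with the $\boldsymbol\mu_k$ for $k\le d(u-s)$, obtaining $(\mathbf U_1,\mathbf V_1)$.

*Step 3*: for $0\le k\le d(t-u)$ calculate

$$
\boldsymbol\mu_k'=\sum_j\mathbf U_1[j]\,\boldsymbol\mu_{k+j}+\sum_j\mathbf V_1[j]\,m_{k+j}. \tag{7}
$$

*Step 4*: call Block$(u,t)$ with the $\boldsymbol\mu'_k$, obtaining $(\mathbf U_2,\mathbf V_2)$. Return $(\mathbf U_2\mathbf U_1,\ \mathbf U_2\mathbf V_1+\mathbf V_2)$.

The on-line algorithm calls Block$(0,1)$, Block$(1,2)$, Block$(2,4)$, Block$(4,8)$ and so on. Before each of these calls it forms the current $\mathbf F_s$ and the moments that the call requires.

**Theorem 3.** Assume a polynomial likelihood and phase-type segment lengths, with $d$ and $r$ fixed. Assume that each $m_k$ and each coefficient of $\ell_t$ is available at unit cost. For every data sequence the algorithm outputs the exact $Q_t$ and $Z_t$ before reading $y_{t+1}$. Up to time $n$ it uses $O(n\log^2n)$ arithmetic operations and stores $O(n)$ numbers.

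The proof is in Appendix C.

For Bernoulli data with a beta prior, $P(s,t)$ costs $O(1)$ from cumulative counts and tables of rising factorials. Any filtering probability then costs $O(1)$, and an exact draw of all the changepoints costs $O(n)$.

The gain does not come from hiding work in long numbers. Take Bernoulli data, a uniform prior, and a geometric parameter that is rational with denominator $c$. Then $(2t)!\,c^tZ_t$ is an integer with $O(t\log t)$ bits. The algorithm needs only ring operations on the geometric parameter and on $m_k=1/(k+1)$. It can therefore be run modulo an $O(n\log n)$-bit power of a prime exceeding $2n+1$ and $c$. With fast multiplication this gives the exact fractions $Z_1,\dots,Z_n$ in $n^{2+o(1)}$ bit operations, against $n^{3+o(1)}$ for recursion (1) in the same arithmetic.

### 4.2. Batch inference

Write $(a)_x=a(a+1)\cdots(a+x-1)$. We now allow any $g$, and assume that each $P(s,t,q)$ has the form

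$$
h(t-s)\left(\prod_{i=s+1}^tc_i\right)(b+t-s)^{-(X^0_t-X^0_s)}\prod_{k=1}^{d}\left\{(a_k)_{X^k_t-X^k_s}\right\}^{\epsilon_k}. \tag{8}
$$

Here $a_k,b,c_i>0$ and $\epsilon_k=\pm1$, and each $X^k$ is a non-decreasing integer sequence starting from 0.

For categorical data with a Dirichlet prior, the $X^k$ count the categories and $X^0=0$. For a Markov chain with independent Dirichlet priors on the rows of its transition matrix, conditional on the symbol preceding the segment, they count transitions ($\epsilon_k=1$) and row totals ($\epsilon_k=-1$). For Poisson counts with a gamma$(a_1,b)$ prior, $X^0=X^1$ is the cumulative count, $\epsilon_1=1$, $c_i=1/y_i!$ and $h(l)=\{b/(b+l)\}^{a_1}$.

**Theorem 4.** Assume form (8), with $d$ and $\bar p$ fixed and all increments of the $X^k$ of size $O(\log n)$. Given all the data and tables of $g$, $h$ and the $c_i$, the values $Q_1,\dots,Q_n$ and $Z_1,\dots,Z_n$ can be calculated exactly with $O(n^{2-1/(7d+9)})$ arithmetic operations.

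The algorithm and proof are in Appendix D. We have not optimized the exponent, and fast matrix multiplication makes the method impractical. Its role is to rule out a quadratic lower bound for these models.

## 5. DNA segmentation

Fearnhead and Liu (2007) studied C+G content by counting bases within windows and fitting model (3) with a constant mean in each segment. Such data are bounded integers, so they form a null set and theorem 1 says nothing about them. This raises the question of whether the contrast between Sections 3 and 4 merely reflects continuous against discrete inputs.

To examine this we take windows of one base, so that the data are binary. We must now consider a single program with finitely many constants, since otherwise the answers could be stored.

**Theorem 5.** Consider model (3) with $\bar p=1$, $\mathbf H$ a column of 1s, $\nu=\gamma=\delta_1=1$, and all $g(l)$ positive and rational. Let the data be $m$ 1s followed by $m$ 0s, with $n=2m$. Suppose that a program has finitely many real constants and uses arithmetic, comparisons, integer parts and positive real roots of any integer order. If it returns $Z_n$ exactly for every $m$, then it extracts at least $n^{2-o(1)}$ roots.

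The proof is in Appendix E.

Square roots and the constant $\pi$ suffice to run recursion (1) here, so the exponent 2 is correct. On the same sequence, a Bernoulli model with a beta prior and geometric segment lengths needs only $O(n\log^2n)$ arithmetic operations, by theorem 3. This comparison is purely computational: windows also smooth out local variation in C+G content, which the Bernoulli model does not.

## 6. Discussion

For the Gaussian models to which it was first applied, the exact filter of Fearnhead and Liu (2007) has the best possible order of cost in our model of computation. For fixed designs, its number of logarithms is also optimal to first order. For the common conjugate models of discrete data it can be beaten, and for binary data with phase-type lengths by nearly a factor of $n$.

The lower bounds concern exact values. They do not restrict approximations with a prescribed tolerance, nor exact simulation by methods such as rejection sampling that never calculate a posterior probability. The upper bounds count exact operations. We have not implemented the algorithms, and we make no claim about their stability in floating point arithmetic.

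We do not know whether theorem 4 has an on-line version, or whether nearly linear cost is possible for alphabets with more than two letters. The waiting time model with integer $a$ is also open. There the marginal likelihood is a rational function of the data, and our argument gives no bound.

## Appendix A: Proof of theorem 1

Call $e=(s,t,q)$ a *labelled segment*. We deduce the theorem from the following lemma.

**Lemma 1.** Let $g$ be positive and let $f$ be as in theorem 1. Suppose that, on an open set of data, each $P(e)$ is a positive constant times a product of real powers of positive polynomials. Let $\zeta\ne1$, and let $E$ be a set of labelled segments of length at least 2 with the following properties.

(i) For $e\in E$, one factor of $P(e)$ is $R_e^{-\beta_e}$. The polynomial $R_e$ is non-constant and irreducible over $\mathbb R$, and divides the polynomial in no other factor of any segment likelihood.

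(ii) For $e\in E$, $\zeta$ is an integer power of $\exp(-2\pi\mathrm i\beta_e)$.

(iii) Some $e_0\in E$ has end points $(0,n)$ or $(1,n)$.

Then, on that open set, $f$ needs $|E|-1$ logarithms.

We prove the lemma in Sections A.1–A.4 and check its conditions in Section A.5.

### A.1. Reduction to one complex variable

A terminating run is determined by finitely many outcomes of steps of type (b), so there are countably many possible runs. Each is a program without branches, in which the integer parts have become constants. The inputs for which all its steps are defined form an open set, on which its output is real analytic.

Suppose that the algorithm returns $f$ after at most $L$ logarithms on a set that is not null. Then one run does so on a non-null subset of one component of its domain. A real analytic function on a connected open set either vanishes identically or has a null zero set. So this run equals $f$ on an open ball. We may assume that it takes exactly $L$ logarithms, and we must show that $L\ge|E|-1$.

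Restrict the data to a real line $\mathbf y^0+z\mathbf v$, with $\mathbf y^0$ in the ball. By (i), each $R_e$ is square free and coprime to the other polynomials. For $(\mathbf y^0,\mathbf v)$ outside a proper algebraic set, each restricted $R_e$ is therefore non-constant, has simple complex zeros, and shares none of them with another factor. Fix such a line. All intermediate values of the run, and all the $P(e)$, extend to holomorphic functions of $z$ on a small disc $\mathcal D$ about 0.

### A.2. Analytic continuation

We claim that there is a countable set $\Sigma\subset\mathbb C$ such that all these functions continue holomorphically along every path that starts in $\mathcal D$ and avoids $\Sigma$.

Start with the zeros of the restricted polynomials, which deals with the $P(e)$, and proceed through the run. Sums and products need no new points. Every other step applies a meromorphic function (possibly $1/x$) or a logarithm to an earlier value $h$. Continuation can then fail only where a branch of $h$ takes a value in a countable set, namely the set of poles or $\{0\}$. If $h$ is constant there is nothing to add. Otherwise $h$ is a non-constant holomorphic function on its Riemann surface, which is second countable by the Poincaré–Volterra theorem. It thus takes these values at only countably many points, whose projections we add to $\Sigma$. This proves the claim.

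Choose a real $z_0\in\mathcal D\setminus\Sigma$ that corresponds to a point of the ball. Let $\Lambda_0$ be the set of loops at $z_0$ that avoid $\Sigma$. Continuation round a loop $\lambda$ multiplies each $P(e)$ by a number $\chi_e(\lambda)$ of modulus 1. Concatenating loops multiplies the vectors $\chi(\lambda)$ componentwise, and reversing a loop inverts its vector. So $\mathcal G=\chi(\Lambda_0)$ is an abelian group.

For $e\in E$, take a small circle that avoids $\Sigma$ and encloses one zero of $R_e$ and no other zero of the restricted polynomials. The complement of a countable set in the plane is path connected, so the circle can be joined to $z_0$ to give a loop in $\Lambda_0$. This loop multiplies $P(e)$ by $\exp(-2\pi\mathrm i\beta_e)$ and leaves all other segment likelihoods unchanged.

By (ii), $\mathcal G$ thus contains the vector $\eta(e)$ with entry $\zeta$ at $e$ and 1 elsewhere. Let $\mathcal G'$ be the subgroup generated by the $\eta(e)$ for $e\in E\setminus\{e_0\}$. It is a product of $|E|-1$ copies of a non-trivial cyclic group, so it needs $|E|-1$ generators.

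### A.3. The effect of each logarithm

Let $\Lambda_k$ be the set of loops round which the first $k$ logarithms return to their initial germs. It is closed under concatenation and reversal.

All other steps are single valued. So, round $\lambda\in\Lambda_{k-1}$, the argument of the $k$th logarithm returns to its initial germ, and the logarithm changes by $2\pi\mathrm i\,w(\lambda)$ for an integer $w(\lambda)$. The map $w$ is additive. Its image is a subgroup of $\mathbb Z$, generated by $w(\lambda_k)$, say. Following any $\lambda\in\Lambda_{k-1}$ by a suitable power of $\lambda_k$ gives a loop in $\Lambda_k$. Hence $\chi(\Lambda_{k-1})/\chi(\Lambda_k)$ is cyclic.

Put $\mathcal H=\chi(\Lambda_L)$. It follows that $\mathcal G/\mathcal H$ can be generated by $L$ elements. Moreover, the output $f$ returns to its initial germ round every loop in $\Lambda_L$.

### A.4. Completing the proof of the lemma

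We show that $\mathcal G'\cap\mathcal H$ is trivial. Let $\xi$ belong to it, and use a superscript $\xi$ for the result of replacing each $P(e)$ by $\xi_eP(e)$.

Write $Z=Z_n$ as a sum over labelled segmentations. Each term is a positive constant times the product of the $P(e)$ for its segments. If $f=Z$, then $Z^\xi=Z$ at once.

Otherwise $f=A/Z$, where $A$ is the sum of the terms in the given set of configurations. By (iii), only one changepoint configuration can contain $e_0$. Replacing $f$ by $1-f$ if necessary, we may assume that $A$ excludes this configuration. As the set is non-trivial, $A\neq0$. Since $\xi\in\mathcal H$,

$$
AZ^\xi=A^\xi Z. \tag{9}
$$

Let $W\ne0$ be the sum of the terms of $Z$ that contain $e_0$. They involve only $e_0$ and segments of length 1, so $W^\xi=W$. Continue identity (9) round a loop with vector $\eta(e_0)$. This leaves $A$ and $A^\xi$ unchanged, and gives

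$$
A\{Z^\xi+(\zeta-1)W\}=A^\xi\{Z+(\zeta-1)W\}.
$$

Subtracting (9) shows that $A^\xi=A$, and then (9) gives $Z^\xi=Z$ in this case too.

At $z_0$ every term of $Z$ is positive, and $Z^\xi$ consists of the same terms multiplied by numbers of modulus 1. Equality forces all these multipliers to be 1. For $e\in E$, a segmentation that consists of $e$ and segments of length 1 has multiplier $\xi_e$. Hence $\xi$ is the identity.

So $\mathcal G'$ embeds in $\mathcal G/\mathcal H$. A subgroup of an abelian group with $L$ generators can itself be generated by $L$ elements. Therefore $L\ge|E|-1$, which proves lemma 1.

### A.5. The three models

In model (3), $\beta_e=(l+\nu)/2$. If $\nu$ is not an integer, take $\zeta=\exp(-2\pi\mathrm i\nu)=\exp(-2\pi\mathrm i\beta_e)^2$. If it is an integer, take $\zeta=-1$. Then (ii) holds whenever $l+\nu$ is not an even integer. At least one of the lengths $n$ and $n-1$ has this property, which gives (iii) for the sets $E$ below.

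*Fixed design.* Let $E$ consist of the pairs counted by $N(2)$, with every $q$. Let $R_e$ be the quadratic in the second factor of (3). It has no real zeros, so it is irreducible over $\mathbb R$. All these quadratics have constant term $\gamma$, so one divides another only if they are equal. Different pairs $(s,t)$ involve different sets of variables. For the same pair, different values of $q$ give different matrices $\mathbf{HDH}^{\mathrm T}$. This proves (i), and hence part (a).

*Autoregression.* Let $\mathbf K=(\mathbf y_{s+1:t},\mathbf H)$ and define

$$
R_e=|\mathbf K^{\mathrm T}\mathbf K+\operatorname{diag}(\gamma,\mathbf D^{-1})|,\qquad \Delta_e=|\mathbf H^{\mathrm T}\mathbf H+\mathbf D^{-1}|.
$$

These are positive polynomials, of degrees at most $2q+2$ and $2q$. By the Schur complement formula, $P(e)$ is a constant multiple of $\Delta_e^{\beta_e-1/2}R_e^{-\beta_e}$. Let $E$ consist of the pairs counted by $N(2\bar p+4)$, with $q=\bar p$.

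For $e\in E$, restrict $R_e$ to the plane on which $y_{s+1}=y_{s+2}=1$, $y_{s+\bar p+3}=x$, $y_t=u$, and all other variables are 0. The matrix in $R_e$ becomes $\mathbf J+x^2\mathbf I+\operatorname{diag}(u^2,0,\dots,0)$, where $\mathbf J$ is positive definite and tridiagonal with off-diagonal entries 1. Its determinant is

$$
\phi(x^2)+u^2\psi(x^2),
$$

where $\phi(z)=|\mathbf J+z\mathbf I|$ and $\psi$ is the minor without the first row and column. The zeros of $\phi$ are negative. By strict interlacing for such tridiagonal matrices, they are simple and are not zeros of $\psi$. Eisenstein's criterion in $u$, at any zero of $\phi(x^2)$, shows that the restriction is irreducible. It has the full degree $2\bar p+2$, so $R_e$ is irreducible and has this degree.

Thus $R_e$ could divide another factor only if that factor were a proportional $R_{e'}$ with $q'=\bar p$. But the first and last variables on which $R_{(s,t,\bar p)}$ depends are $y_{s+1-\bar p}$ and $y_t$, as is seen by setting all other variables to 0. So $e'=e$. This proves (i), and hence part (b).

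*Waiting times.* Let $E$ contain all segments of length at least 2, and take $\zeta=\exp(-2\pi\mathrm ia)$. The polynomials in (4) are linear and no two are proportional. The lemma applies on the positive orthant and gives part (c).

## Appendix B: Proof of theorem 2

As in Section A.1, it suffices to consider one run that equals $Z_n$ on an open ball. Suppose that it evaluates $L$ exponentials and logarithms, and let $\mathbb F$ be the field that their values generate over the rational functions $\mathbb R(\mathbf y)$. Then $\mathbb F$ contains $Z_n$ and has transcendence degree at most $L$ over $\mathbb R(\mathbf y)$. By induction along the run, it is closed under partial differentiation.

For $t-s\ge2$ define

$$
v_{st}=\frac{(\sum y_i)^2}{2(l+\delta^{-2})}-\frac{\sum y_i^2}{2(1+\delta^{-2})},
$$

with sums over $s<i\le t$. These $n(n-1)/2$ quadratic forms are linearly independent. Indeed, in any non-trivial combination take a longest segment with a non-zero coefficient; its monomial $y_{s+1}y_t$ cannot cancel.

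By (5), $Z_n=\sum_\tau c_\tau\exp(u_\tau)$, where $\tau$ ranges over segmentations, $c_\tau>0$ and $u_\tau$ is a quadratic form. If $\tau_0$ has all its segments of length 1, then $u_\tau-u_{\tau_0}$ is the sum of the $v_{st}$ over the segments of $\tau$ of length at least 2. So the $u_\tau$ are distinct.

We now use a classical elimination argument (compare Kolchin (1968)). Consider a finite sum $\sum_jr_j\exp(u_j)$, with non-zero rational functions $r_j$ and distinct quadratic forms $u_j$, and fix two indices $j\ne k$. For a partial derivative $\partial$, the operator $\partial-(\partial r_k/r_k+\partial u_k)$ removes term $k$ and multiplies term $j$ by

$$
\partial r_j/r_j-\partial r_k/r_k+\partial(u_j-u_k).
$$

This is non-zero for some $\partial$, since $\exp(u_j-u_k)$ is not rational. Repeating the operation leaves a non-zero rational multiple of $\exp(u_j)$.

These operators preserve $\mathbb F$. Applying them to $Z_n$ shows that every $\exp(u_\tau)$, and hence every $\exp(v_{st})$, lies in $\mathbb F$. The same argument shows that no such sum can be zero. Distinct monomials in the $\exp(v_{st})$ are exponentials of distinct quadratic forms, so the $\exp(v_{st})$ are algebraically independent over $\mathbb R(\mathbf y)$. Hence $L\ge n(n-1)/2$.

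## Appendix C: Proof of theorem 3

We show by induction on $t-s$ that Block$(s,t)$ gives the correct outputs, and returns $\mathbf U$ and $\mathbf V$ of degree at most $d(t-s)$ with $\mathbf F_t=\mathbf U\mathbf F_s+\mathbf V$.

For $t=s+1$ this is (6). Otherwise, the first call gives $\mathbf F_u=\mathbf U_1\mathbf F_s+\mathbf V_1$. Multiplying by $\theta^k$ and integrating shows that (7) equals $\langle\theta^k\mathbf F_u\rangle$. The moments needed are available, because $k+j\le d(t-u)+d(u-s)=d(t-s)$. The second call therefore receives the correct input, and substitution gives the pair returned in step 4. Data are read only in step 1, in order, and each reading is followed at once by its output.

The sums in (7) are coefficients of polynomial products, after one coefficient sequence has been reversed. So a call of length $k$ needs, apart from its two recursive calls, $O(1)$ products of polynomials of degree $O(k)$. These cost $O(k\log k)$ by the fast Fourier transform, with roots of unity as constants. The total cost $c(k)$ satisfies $c(k)=2c(k/2)+O(k\log k)$, so $c(k)=O(k\log^2k)$.

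Before the call Block$(k,2k)$, forming $\mathbf F_k$ and its moments needs $O(1)$ further products. Summing over the powers of 2 up to $n$ gives $O(n\log^2n)$. The active calls have geometrically decreasing lengths and each stores an amount proportional to its length, so the storage is $O(n)$.

## Appendix D: Proof of theorem 4

We use the following result of Le Gall (2012), which combines his theorem 1.1 with the symmetry in the three dimensions recalled in his introduction. For every $\varepsilon>0$, an $M\times M$ matrix can be multiplied by an $M\times\lfloor M^{0.3}\rfloor$ matrix with $O(M^{2+\varepsilon})$ arithmetic operations.

Pad the time indices with dummy observations so that their number is a power of 2, and tabulate the rising factorials at cost $O(n\log n)$. Solve (1) recursively: solve the first half of an interval, add its contributions to the sums for the second half, and then solve the second half. Intervals of length $O(n^{1/2})$ are treated directly, at total cost $O(n^{3/2})$.

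It remains to calculate, for each $q$ and for $w=g$ and $w=S$, the sums

$$
\sum_{s\in\mathcal I}Q_s\,w(t-s)P(s,t,q),\qquad t\in\mathcal J. \tag{10}
$$

Here $\mathcal I$ and $\mathcal J$ are consecutive intervals of length $m\ge n^{1/2}$, and the $Q_s$ are known.

Let $B$ be the largest power of 2 not exceeding $m^{1/(7d+8)}$. Split $\mathcal I$ and $\mathcal J$ into $M=m/B$ blocks each. Within a block, each $X^k$ varies by at most $K=O(B\log n)$. Let $s^-$ and $s^+$ be the first and last indices of the block $I$ that contains $s$. Define $t^-$ and $t^+$ similarly for the block $J$ that contains $t$.

Dropping the index $k$, the three kinds of factor in (8) satisfy

$$
(a)_{X_t-X_s}=(a)_{X_{t^-}-X_{s^+}}\;(a+X_{t^-}-X_{s^+})_{X_{s^+}-X_s}\;(a+X_{t^-}-X_s)_{X_t-X_{t^-}},
$$

$$
\frac1{(a)_{X_t-X_s}}=\frac1{(a)_{X_{t^+}-X_{s^-}}}\;(a+X_t-X_s)_{X_s-X_{s^-}}\;(a+X_t-X_{s^-})_{X_{t^+}-X_t},
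$$

$$
(b+t-s)^{-(X_t-X_s)}=(b+t-s)^{-(X_{t^+}-X_{s^-})}\;(b+t-s)^{X_s-X_{s^-}}\;(b+t-s)^{X_{t^+}-X_t}.
$$

In each identity the first factor on the right depends only on $I$, $J$ and $t-s$. The second is a polynomial of degree at most $K$ in a function of $t$ (respectively $X_{t^-}$, $X_t$ and $t$), with coefficients that depend only on $s$. The third is a polynomial of degree at most $K$ in a function of $s$ (respectively $X_s$, $X_{s^-}$ and $s$), with coefficients that depend only on $t$. The product of the $c_i$ is a function of $t$ divided by a function of $s$.

Multiplying out gives

$$
w(t-s)P(s,t,q)=\phi_{IJ}(t-s)\sum_{\rho=1}^{R}\alpha_\rho(s)\beta_\rho(t),\qquad R=(K+1)^{2d+2},
$$

where the functions $\alpha_\rho$ and $\beta_\rho$ are common to all pairs of blocks. They can be tabulated with $O(mR)$ operations. Each $\phi_{IJ}$ is needed at $2B-1$ arguments, so with repeated squaring all of them cost $O(M^2B\log n)$.

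Expression (10) now equals

$$
\sum_{\rho=1}^R\beta_\rho(t)\sum_I\sum_{s\in I}\phi_{IJ}(t-s)\,Q_s\alpha_\rho(s).
$$

For fixed $I$, $J$ and $\rho$, the innermost sum is a convolution in the positions of $s$ and $t$ within their blocks. Embed it in a cyclic convolution of length $2B$ and take discrete Fourier transforms. At each of the $2B$ frequencies, the sum over $I$ is the product of an $M\times M$ matrix, indexed by $(J,I)$, and an $M\times R$ matrix, indexed by $(I,\rho)$. For large $n$,

$$
R\le m^{(2d+2)/(7d+8)+o(1)}\le m^{(2.1d+2.1)/(7d+8)}\le M^{0.3},
$$

so these products cost $O(BM^{2+\varepsilon})$ in all. The transforms, their inverses and the sums over $\rho$ cost $O\{(M^2B+mR)\log n\}$.

Hence (10) costs $O(m^{2-1/(7d+8)+\varepsilon})$, which is $O(m^{2-1/(7d+9)})$ for small $\varepsilon$. There are $O(n/m)$ such problems of size $m$, and summing over the levels of the recursion proves the theorem.

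## Appendix E: Proof of theorem 5

Let $\mathbb K_0$ be the real field generated by $\pi$ and the constants of the program. For a segment with $i$ 1s and $j$ 0s, equation (3) gives

$$
P(s,t)=\kappa_l\,(l+1)^{l/2}\,\{(i+1)(j+2)-1\}^{-(l+1)/2},\qquad l=i+j, \tag{11}
$$

where $\kappa_l=\pi^{-(l+1)/2}\,\Gamma\{(l+1)/2\}\in\mathbb Q(\pi)$. Every pair $(i,j)\ne(0,0)$ with $0\le i,j\le m$ occurs.

*The answer generates many square roots.* Each term of $Z_n$, regarded as a sum over segmentations, is positive and has its square in $\mathbb K_0$. The terms thus generate a Galois extension of $\mathbb K_0$, whose automorphisms can change only their signs. By positivity, an automorphism that fixes $Z_n$ fixes every term. So every term lies in $\mathbb K_0(Z_n)$.

Take a segment of even length, and the segmentation in which all other segments have length 1. Divide its term by the term in which every segment has length 1. By (11), a product of an even number of likelihoods for segments of length 1 lies in $\mathbb K_0$. Writing $u=i+1$ and $v=j+2$, we obtain

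$$
(uv-1)^{1/2}\in\mathbb K_0(Z_n)\quad\text{whenever }2\le u,v\le m+1\text{ and }u+v\text{ is odd}. \tag{12}
$$

*Many of the numbers $uv-1$ are prime.* Much finer results are known (Koukoulopoulos, 2010), but a crude count suffices. Let $\pi(x;u,-1)$ count the primes up to $x$ that are congruent to $-1$ modulo $u$. The Bombieri–Vinogradov theorem (Davenport (2000), chapter 28) implies that, for fixed $\vartheta<1/2$,

$$
\sum_{u\le x^{\vartheta}}\left|\pi(x;u,-1)-\frac{\operatorname{li}(x)}{\varphi(u)}\right|=O\!\left(\frac{x}{\log^2x}\right),
$$

where $\varphi$ is Euler's function.

Fix $0<\varepsilon<1$, and put $U=m^{1-\varepsilon}$ and $x=Um$. For large $m$ we have $2U\le x^\vartheta$ for some fixed $\vartheta<1/2$. Sum over odd $u$ with $U<u\le2U$, using $\varphi(u)\le u$. This gives at least a constant multiple of $x/\log x$ pairs $(u,p)$ in which $p\le x$ is prime and $u$ divides $p+1$. For each pair, $v=(p+1)/u$ is even and at most $m+1$, so (12) applies. Since $p+1$ has only $m^{o(1)}$ divisors, $\mathbb K_0(Z_n)$ contains the square roots of at least $m^{2-\varepsilon-o(1)}$ distinct primes.

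*Each root supplies at most one of them.* For a real field $\mathbb K$, consider the positive rationals that have a square root in $\mathbb K$, modulo rational squares. Let $\rho(\mathbb K)$ be the dimension of this group over the field with two elements. The algebraic numbers in the finitely generated field $\mathbb K_0$ form a finite extension of $\mathbb Q$, so $\rho(\mathbb K_0)$ is finite.

Now let $\alpha>0$, and let $k$ be the least positive integer with $\alpha^k\in\mathbb K$. Suppose that $\alpha$ has degree $j$ over a real field containing $\mathbb K$. Its minimal polynomial divides $X^k-\alpha^k$, so its constant term is real with modulus $\alpha^j$. Thus $\alpha^j$ lies in that field. In particular, $\alpha$ has degree $k$ over $\mathbb K$.

Any quadratic extension of $\mathbb K$ inside $\mathbb K(\alpha)$ therefore contains $\alpha^{k/2}$, and equals $\mathbb K(\alpha^{k/2})$. Consequently, if two rationals have square roots in $\mathbb K(\alpha)$ but not in $\mathbb K$, their product has a square root in $\mathbb K$. This gives $\rho\{\mathbb K(\alpha)\}\le\rho(\mathbb K)+1$.

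The other operations of the program do not enlarge the field, and distinct primes are independent modulo squares. So the number of roots is at least $m^{2-\varepsilon-o(1)}-\rho(\mathbb K_0)$. As $\varepsilon$ was arbitrary, the theorem follows.
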